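# Sharp Step Complexity of Geodesic Random Walks for Riemannian Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler for a Riemannian diffusion model pays for score evaluations and for the geodesic random-walk steps that simulate Brownian motion. Liu and Huang (2026) bound the second cost by $\tilde O(d^4T/\epsilon^2)$ for total variation error $\epsilon$, and recommend many steps per evaluation. We determine how far this bound can be improved. On $\mathbb S^1\times\mathbb S^1\times\mathbb S^{d-2}$, we construct bounded score estimates that meet all assumptions of their simulation theorem and require $\tilde\Omega(d^{3/2}/\epsilon)$ steps, however the steps are shared among evaluations. We prove an upper bound that matches this for constant $T$. It uses one step per evaluation and needs neither smoothness of the estimate nor a sign condition on the Ricci curvature. Consequently, their guarantee for exact Brownian motion already holds for the ordinary one-step sampler. Two further examples, with exact scores, show that finer simulation can raise the number of evaluations from $O(1)$ to $\Omega(d^2)$, or lower it from $\Omega(d)$ to $O(1)$.

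## 1 Introduction

Diffusion models generate data by reversing a noising process with the help of a learned score function. When the data lie on a Riemannian manifold, the noise is Riemannian Brownian motion (De Bortoli et al., 2022). Its increments can rarely be sampled exactly, so samplers replace them with a geodesic random walk (GRW).

Xu et al. (2026) proved that this replacement has polynomial cost. Liu and Huang (2026) then separated the two costs of sampling. Under nonnegative Ricci curvature and for small $\epsilon$, they need $\tilde O(d/\epsilon^2)$ score evaluations but $\tilde O(d^4T/\epsilon^2)$ GRW steps. The gap suggests taking about $d^3$ steps per evaluation.

That suggestion rests on a comparison of two upper bounds. In this paper, we find the true order of the simulation error and examine when additional steps are useful.

**Our Contributions.**

- We prove that with $N'$ GRW steps, the worst-case simulation error is at least of order $\min\{1,d^{3/2}/(N'\log^2N')\}$, for any number of steps per evaluation (Theorem 4.1).
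- We prove a matching upper bound with one step per evaluation (Theorem 4.2). This error is smaller than a term already present in the exact-oracle bound of Liu and Huang, so their guarantee needs no additional steps (Corollary 4.3).
- We show that their exact-oracle sampler needs $\Omega(d^2)$ evaluations at constant accuracy, on a target where the one-step sampler needs $O(1)$ (Theorem 5.1).
- Without the Ricci condition, we give a manifold on which $O(1)$ evaluations suffice but $\Theta(d)$ GRW steps are required (Theorem 5.2).

| | Type | GRW steps for simulation error $\epsilon$ |
|---|---|---|
| Xu et al. (2026) | upper | $\tilde O(\mathrm{poly}(d,T,\delta^{-1})/\epsilon^2)$ |
| Liu and Huang (2026) | upper | $\tilde O(d^4T/\epsilon^2)$ |
| **Theorem 4.2** | upper | $\tilde O(dT/\omega^2+d^{3/2}T/\epsilon)$ |
| **Theorem 4.1** | lower | $\tilde\Omega(dT/\omega^2+d^{3/2}/\epsilon)$ |

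*Table 1: Comparison with earlier bounds. Our rows concern the admissible grids of Section 3.2. The cut-off radius $\omega$ may be a constant, in which case the first term is dominated for constant $T$.*

## 2 Related Works

**Simulation of Diffusions on Manifolds.** Jørgensen (1975) proved that geodesic random walks converge to Brownian motion. Cheng et al. (2022) and Zhan and Sugiyama (2026) give mean-square rates for regular drifts. Bharath et al. (2023) prove weak order one for smooth drifts and test functions, without tracking the dimension. The closest results are the total variation bounds of Xu et al. (2026) and Liu and Huang (2026). Both use a parametrix expansion and have order one half. We know of no earlier dimension-dependent lower bound for this error.

**Lower Bounds for Diffusion Sampling.** In Euclidean space, Jiao et al. (2025) show that DDPM needs $\Omega(\sqrt d/\epsilon)$ steps. Xun and Price (2026) show that every sampler needs $\tilde\Omega(\sqrt d)$ approximate score queries, and Chen et al. (2026) match this bound. These results concern the score. The error studied here is caused by curvature.

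**Techniques.** Mou et al. (2022) gain an order for the Euclidean Euler scheme by conditioning its error on the current position. We apply that idea to a Jacobian drift familiar from Elworthy and Truman (1981). Our intermediate chain, a geodesic shift followed by Brownian motion, is the one studied by Gatmiry and Vempala (2022). The drift in our lower bound is a Brownian ratchet in the sense surveyed by Reimann (2002).

## 3 Problem Formulation: Exact and Simulated Samplers

### 3.1 Diffusion Models on Riemannian Manifolds

Let $\mathcal M$ be a compact connected $d$-dimensional manifold with distance $\rho$ and uniform distribution $u$. Let $p_t$ be the law at time $t$ of Brownian motion, with generator $\frac12\Delta$, started from the data distribution $p_0$. The goal is to sample $p_\delta$.

Fix a grid $0=t_0<\dots<t_N=T-\delta$ with $h_k=t_{k+1}-t_k$. A Borel vector field $\hat s_k$ estimates $\nabla\log p_{T-t_k}$. We use two assumptions from Liu and Huang (2026), whose constants do not depend on $d$.

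**Assumption 3.1.** The diameter is at most $D$, the injectivity radius is at least $r_i$, and the curvature tensor satisfies $\|R\|,\|\nabla R\|,\|\nabla^2R\|\le C_{\rm Rm}$ in operator norm.

**Assumption 3.2.** $\|\hat s_k\|_\infty\le C_{\rm score}\big(\frac D{T-t_k}+\sqrt{\frac d{T-t_k}}\big)$, where $C_{\rm score}\ge1$.

### 3.2 The Two Samplers

Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and equal to $0$ outside $[-1,1]$. Let $0<\omega\le r$, where $r\le\frac12$ is the geometric constant of Lemma E.1. In step $k$, the sampler is at a point $y$, evaluates $s_k=\hat s_k(y)$, and forms the field
$$\tilde s_k(x)=\eta\big(\rho(x,y)/\omega\big)\,(\mathrm d\exp_y)_{\log_yx}\,s_k. \tag{1}$$

The *exact sampler* runs $\mathrm dX=\tilde s_k(X)\mathrm dt+\mathrm dB$ for time $h_k$. The *GRW sampler* splits $h_k$ into deterministic pieces $h_{k,j}$ and iterates
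$$x\leftarrow\exp_x\big(h_{k,j}\tilde s_k(x)+\sqrt{h_{k,j}}\,w\big)$$
with fresh standard Gaussian vectors $w$. It makes $N$ score evaluations and $N'$ geodesic steps in total. When $N'=N$, we call it the *one-step sampler*.

Both samplers start from a law $q_0$. Their output laws are $\hat q$ and $\tilde q$, and the *simulation error* is $\mathrm{TV}(\hat q,\tilde q)$.

Liu and Huang take $\omega=c/\sqrt d$ and the *geometric schedule* $h_k=\min\{h(T-t_k),T-\delta-t_k\}$ with $h<\frac12$. Under Assumption 3.1 and $\mathrm{Ric}\ge0$, their Theorem 4.3 states
$$\mathrm{TV}(p_\delta,\hat q)^2\lesssim \mathrm{KL}(p_T\|q_0)+\epsilon_{\rm score}^2+hd\log(T/\delta)+h^2d^4T^2+h^3d^7T^3, \tag{2}$$
where $\epsilon_{\rm score}^2=\sum_kh_k\mathbb E_{p_{T-t_k}}\|\hat s_k-\nabla\log p_{T-t_k}\|^2$.

Their Theorem 5.3 adds Assumption 3.2 and bounds on $\nabla^3R$ and $\nabla^4R$, and does not assume that the estimate is accurate. With $n_{\rm bm}$ equal pieces per step and small $h'=h/n_{\rm bm}$, it states
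$$\mathrm{TV}(\hat q,\tilde q)^2\lesssim h'\big(d^4T+\delta^{-2}D^4+D^2d^3\log(T/\delta)\big). \tag{3}$$

We call a grid *admissible* if $h_k\le c_0\omega^2/d$ for all $k$, where $c_0$ is a small constant. Brownian motion travels about $\sqrt{dh_k}$ during a step, so this keeps it in the region where the drift is switched on. The bound (2) is vacuous unless the grid is admissible up to a constant. Theorem 5.1 shows that the exact sampler does need order $d/\omega^2$ evaluations.

## 4 Sharp Convergence Rate of Geodesic Random Walk

The product $\mathcal M_d=\mathbb S^1\times\mathbb S^1\times\mathbb S^{d-2}$ of unit spheres has $\mathrm{Ric}\ge0$, diameter $\sqrt3\pi$, injectivity radius $\pi$, $\|R\|\le1$ and $\nabla R=0$. It therefore meets every geometric assumption behind (3).

**Theorem 4.1 (Lower bound).** *Let $d$ be large, $\mathcal M=\mathcal M_d$, $T\ge1$, $\delta\le\frac12$ and $q_0=u$. For every admissible grid and every subdivision into $N'\le e^d$ geodesic steps, there are smooth fields with $\|\hat s_k\|_\infty\le\sqrt{d/(T-t_k)}$ such that*
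$$\mathrm{TV}(\hat q,\tilde q)\ge c\min\Big\{1,\frac{d^{3/2}}{N'\log^2N'}\Big\}.$$

The proof is in Appendix B. The next theorem, proved in Appendix C, shows that the one-step sampler attains this rate.

**Theorem 4.2 (Upper bound).** *Suppose Assumption 3.1 holds, the grid is admissible, and $h_0\ge h_1\ge\cdots$. Let $\|\hat s_k\|_\infty\le b_k$ with $h_kb_k^2\le d$. For every $q_0$, the one-step sampler satisfies*
$$\mathrm{TV}(\hat q,\tilde q)^2\lesssim d^2h_0^2\min\Big\{\mathrm{KL}(q_0\|u),\,d\log\frac1{h_0}\Big\}+d^2\sum_kh_k^3b_k^2+\sum_ke^{-c\omega^2/h_k}.$$

The three terms come from the initial law, the drift, and rare long excursions. For example, take zero drift, $\omega=r$ and a constant step $h_0$. From any starting point, the walk then has a law within $O(d^{3/2}h_0\sqrt{\log(1/h_0)})$ of the heat kernel for the first $e^{c/h_0}$ steps.

**Corollary 4.3.** *Suppose Assumptions 3.1 and 3.2 hold, $q_0=u$, $1\le T\le d^3$, $d^{-2}\le\delta\le\frac12$ and $\omega\gtrsim d^{-1/2}$.*

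1. *On an admissible geometric schedule, the one-step sampler has $\mathrm{TV}(\hat q,\tilde q)\lesssim hd^{3/2}T$.*
2. *Let $T=O(1)$ and $e^{-d/2}\le\epsilon\le c$, and let the geometric constants allow $\mathcal M_d$. Over admissible grids and their subdivisions, the least $N'$ that guarantees simulation error $\epsilon$ for all such manifolds and estimates is*
$$N'=\tilde\Theta\big(d/\omega^2+d^{3/2}/\epsilon\big).$$
3. *In the setting of (2), the same bound holds for the one-step sampler.*

Part 3 is our only use of (2). It says that the number of evaluations prescribed by Liu and Huang is also enough geodesic steps.

**Remark on the Scope of the Lower Bound.** Theorem 4.1 concerns the same quantity as (3), under the same assumptions. The fields it constructs are not accurate scores, so it is not a lower bound on the distance to a target. It also does not cover simulators other than the Gaussian GRW. The next section gives lower bounds on the distance to the target with exact scores.

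## 5 Sampling Trade-offs with Exact Scores

In both examples, the manifold carries an angle $\theta\in\mathbb R/2\pi\mathbb Z$, the target is $p_0\propto1+\frac12\cos\theta$, the scores are exact, $q_0=u$ and $\delta\le1$. Grids need not be admissible. The proofs are in Appendix D.

**Theorem 5.1 (Exact simulation can hurt).** *On $\mathcal M_d$, with $\theta$ the first angle, every horizon and grid give*
$$\mathrm{TV}(p_\delta,\hat q)\ge\frac1{14}-\frac{2N\omega^2+16}{d-2}.$$
*The one-step sampler reaches any fixed accuracy with $N$ independent of $d$.*

With $\omega=c/\sqrt d$, the exact sampler thus needs $\Omega(d^2)$ evaluations. Liu and Huang state their count $\tilde O(d/\epsilon^2)$ for sufficiently small $\epsilon$. For their sampler, it can hold only when $\epsilon=\tilde O(d^{-1/2})$. The cause is the cut-off in (1), which the one-step sampler never encounters.

**Theorem 5.2 (Additional steps can be necessary).** *For every odd $d\ge7$, there is a manifold satisfying Assumption 3.1 with absolute constants on which the following hold.*

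1. *For each $\epsilon>0$, replacing (1) by a suitable extension with $\|\tilde s_k\|_\infty=\|s_k\|$ gives $\mathrm{TV}(p_\delta,\tilde q)\le\epsilon$ with $N=O_\epsilon(1)$ and $N'=O_\epsilon(d)$.*
2. *For every horizon, grid, subdivision and extension with $\|\tilde s_k\|_\infty\le2\|s_k\|$,*
$$\mathrm{TV}(p_\delta,\tilde q)\ge\tfrac1{14}-C\sqrt{N'/d}.$$

Here, taking many steps per evaluation saves a factor of order $d$ in evaluations. The manifold is a nonflat nilmanifold, so it has directions of negative Ricci curvature.

## 6 Conclusion

On admissible grids with a constant horizon, the best worst-case simulation error achievable with $N'$ geodesic steps has order $\min\{1,d^{3/2}/N'\}$, up to logarithmic factors. One step per evaluation attains it. The exact logarithmic factors and the dependence on large $T$ remain open, as does the optimal rate when the scores are accurate and $\mathrm{Ric}\ge0$.

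## References

- D. Bakry, I. Gentil, M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- K. Bharath, A. Lewis, A. Sharma, M. Tretyakov (2023). Sampling and estimation on manifolds using the Langevin diffusion. arXiv:2312.14882.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. Zhang (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- X. Cheng, J. Zhang, S. Sra (2022). Efficient sampling on Riemannian manifolds via Langevin MCMC. *NeurIPS.*
- V. De Bortoli, E. Mathieu, M. Hutchinson, J. Thornton, Y. W. Teh, A. Doucet (2022). Riemannian score-based generative modelling. *NeurIPS.*
- K. D. Elworthy, A. Truman (1981). Classical mechanics, the diffusion (heat) equation and the Schrödinger equation on a Riemannian manifold. *J. Math. Phys.* 22.
- K. Gatmiry, S. Vempala (2022). Convergence of the Riemannian Langevin algorithm. arXiv:2204.10818.
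- Y. Jiao, Y. Zhou, G. Li (2025). Optimal convergence analysis of DDPM for general distributions. Preprint.
- E. Jørgensen (1975). The central limit problem for geodesic random walks. *Z. Wahrsch. Verw. Gebiete* 32.
- Y. Liu, L. Huang (2026). Sharp convergence and sampling trade-offs for Riemannian diffusion under nonnegative Ricci curvature. arXiv:2609.36568.
- W. Mou, N. Flammarion, M. Wainwright, P. Bartlett (2022). Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. *Bernoulli* 28.
- P. Reimann (2002). Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361.
- C. A. Rogers (1950). A note on coverings and packings. *J. London Math. Soc.* 25.
- X. Xu, Z. Zhang, Y. Nakahira, G. Qu, Y. Chi (2026). Polynomial convergence of Riemannian diffusion models. arXiv:2601.02499.
- Z. Xun, E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
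- Z. Zhan, M. Sugiyama (2026). Riemannian Langevin dynamics: strong convergence of geometric Euler–Maruyama scheme. arXiv:2603.03626.

## Notations

Constants $c,C$ depend only on those in Assumptions 3.1 and 3.2. The constant $c_0$ is chosen small in terms of the others. Tensor norms are operator norms unless marked HS. We write $\mathrm{Ent}(q)=\mathrm{KL}(q\|u)$, $\varphi_t$ for the density of $\mathcal N(0,tI_d)$, and $\|A\|_{\exp}$ for the norm $\inf\{K:\mathbb Ee^{|A|/K}\le2\}$.

The Hellinger metric, $\mathrm{Hel}^2(\mu,\nu)=1-\int\sqrt{\mathrm d\mu\,\mathrm d\nu}$, satisfies $\frac12\mathrm{TV}^2\le\mathrm{Hel}^2\le\min\{\mathrm{TV},\mathrm{KL}\}$. For two Markov chains with the same initial law, $\mathrm{Hel}^2$ between the outputs is at most the sum over steps of the largest $\mathrm{Hel}^2$ between the transition laws.

We use two standard inequalities (Bakry et al., 2014).

- *Concentration.* If $f$ is $1$-Lipschitz and $X\sim\varphi_t$, then $\mathbb Ee^{\lambda(f(X)-\mathbb Ef(X))}\le e^{\lambda^2t/2}$. The same holds for Brownian motion at time $t$ from a fixed point when $\mathrm{Ric}\ge0$.
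- *Log-Sobolev.* $\mathrm{KL}(\mu\|\varphi_t)\le\frac t2\mathbb E_\mu|\nabla\log(\mu/\varphi_t)|^2$.

## A Origin of the Exponent 3/2

This section is an informal guide and is not used in the proofs.

On the sphere, a geodesic step of duration $h$ decorrelates a coordinate faster than Brownian motion does, by a relative amount of order $dh$. The uniform law is stationary for both processes, so the difference must be recorded elsewhere. We use one circle to store a short memory of that coordinate. The other circle turns at a speed of order $\sqrt d$, depending on how well the memory agrees with the present value. After unit time, its angle is biased by about $\sqrt d\cdot dh$.

For the upper bound, adding one-step divergences would cost $d^3h^2$ per step. We instead charge $(dh)^2$ for each unit of entropy that the noise removes. A drift of size $\sqrt d$ creates only $O(d)$ entropy per unit time. The total cost over unit time is then $d^3h^2$.

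## B Proof of Theorem 4.1

### B.1 The Construction

Write points as $(\theta,\vartheta,x)$ with $x\in\mathbb S^m$ and $m=d-2$. Set
$$\kappa=\lceil\sqrt d\rceil,\quad \psi=\kappa\vartheta,\quad z=\sqrt{m+1}\,x_1,\quad H_k=\kappa^2h_k,\quad L=\log N',\quad a=\frac1{64\sqrt L}.$$
Admissibility gives $H_k\le4c_0$ and $N'\ge d$. Under the uniform law, $\mathbb Ez^2=1$, and the even moments of $z$ are at most those of a standard Gaussian.

Choose two consecutive blocks of steps with $T-t_k\in[\frac12,1]$, each of duration between $\frac18$ and $\frac15$. The estimate is zero outside these blocks. In the first block it is $-\sin\theta\,\partial_\theta$.

Number the steps of the second block $0,\dots,n-1$, and let $\tau_k=h_k+\dots+h_{n-1}$, so that $\tau_n=0$. Define
$$\psi^+=\psi-aH_kz\sin\psi,\qquad U=z\cos\psi,\qquad U^+=z\cos\psi^+,\qquad\hat\lambda_k=e^{-(mh_k+H_k)/2}.$$
For a number $\alpha\in[-1,1]$ chosen below, put
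$$F_k=\frac a\kappa\big(\tau_kU-\tau_{k+1}\hat\lambda_kU^+\big),\qquad 
\hat s_k=\eta\Big(\frac z{8\sqrt L}\Big)\Big(\frac{\alpha F_k}{h_k}\,\partial_\theta-a\kappa z\sin\psi\,\partial_\vartheta\Big).$$
We have $|F_k|/h_k\le\kappa(2a|z|+a^2z^2)$, and $a|z|\le\frac18$ on the support of $\hat s_k$. Hence $\|\hat s_k\|\le\kappa/2\le\sqrt d$, as required.

### B.2 Removing the Cut-offs

The estimates are tangent to the flat factors. The sphere component is therefore autonomous and stays uniform, and (1) is a constant field times its cut-off.

Define *ideal* samplers by replacing the cut-offs in (1) and in $\hat s_k$ by $1$. Driven by the same noise, a sampler agrees with its ideal version unless some $|z_k|>4\sqrt L$, or the process moves more than $\omega/2$ within a step.

The first event has probability at most $2N'e^{-8L}$. For the exact sampler, Lemma E.2 bounds the second by $e^{-c\omega^2/h_k}$ per step. For the GRW, the chordal displacement on the sphere at any inner point has second moment at most $mh_k$. Lemma E.3 and a Gaussian tail bound for the circles then give $Ce^{-c\omega^2/h_k}$ per inner point.

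Since $\omega^2/h_k\ge d/c_0$ and $N'\le e^d$, the total probability is at most $N'^{-2}$. For large $d$, this is negligible compared with the claimed bound. From now on we use the ideal samplers. In both, step $k$ adds $h_ks_k$ and an independent $\mathcal N(0,h_kI_2)$ vector to $(\theta,\vartheta)$.

### B.3 Reduction to a Characteristic Function

In the first block, $|\mathbb Ee^{2i\theta}|$ starts at zero and grows by at most $2h_k$ per step. Thus $\mathbb E\sin^2\theta\ge\frac3{10}$, and Taylor's formula gives
$$\mathbb E\cos\theta_{k+1}\ge e^{-h_k/2}\big(\mathbb E\cos\theta_k+h_k/4\big).$$
The angle $\theta_*$ at the end of that block therefore has $\mathbb E\cos\theta_*\ge c$. Its law is the same for both samplers, and it is independent of $(\vartheta,x)$, which is uniform.

The final angle is $\theta_*+\alpha A+G$, where $A=\sum_kF_k(z_k,\psi_k)$ and $G$ is a centered Gaussian of variance at most $1$. These three variables are independent, and the law of $A$ does not depend on $\alpha$. Writing $\hat A$ and $\tilde A$ for its two versions,
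$$\mathrm{TV}(\hat q,\tilde q)\ge c\,\big|\mathbb Ee^{i\alpha\hat A}-\mathbb Ee^{i\alpha\tilde A}\big|. \tag{4}$$

### B.4 The Gap Between the Means

A geodesic step of duration $t$ multiplies the conditional mean of $z$ by $\mathbb E\cos(\sqrt t|w|)$, where $w\sim\mathcal N(0,I_m)$. For $mt\le1$, Taylor's formula and $\mathbb E|w|^4\le2m^2$ give
$$1-\frac{mt}2\le\mathbb E\cos(\sqrt t|w|)\le1-\frac{mt}2+\frac{m^2t^2}{12}\le e^{-mt/2}\Big(1-\frac{m^2t^2}{48}\Big).$$
Given the past, $z_{k+1}$ and $\psi_{k+1}$ are independent. Hence
$$U_{k+1}=\lambda_kU_k^++\xi_k, \tag{5}$$
where the $\xi_k$ are martingale differences. For the exact sampler, $\lambda_k=\hat\lambda_k$. For the GRW, $\lambda_k=\tilde\lambda_k:=e^{-H_k/2}\prod_j\mathbb E\cos(\sqrt{h_{k,j}}|w|)$, and
$$\tilde\lambda_k\ge1-H_k,\qquad\hat\lambda_k-\tilde\lambda_k\ge cm^2\sum_jh_{k,j}^2. \tag{6}$$

Substituting (5) into the definition of $A$ and telescoping gives
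$$\frac\kappa aA=\tau_0U_0+\sum_k\tau_{k+1}\xi_k-\sum_k\beta_kU_k^+,\qquad\beta_k:=\tau_{k+1}(\hat\lambda_k-\lambda_k). \tag{7}$$
Thus $\mathbb E\hat A=0$. The gap between the means is $\Gamma:=-\mathbb E\tilde A=\frac a\kappa\sum_k\beta_k\mathbb EU_k^+$, computed for the GRW.

To bound $\mathbb EU_k^+$, let $\chi_k=|\mathbb E[e^{2i\psi_k}\mid(z_j)_j]|$. Then $\chi_0=0$ and $\chi_{k+1}\le e^{-2H_k}(\chi_k+2aH_k|z_k|)$. By induction, $\|\chi_k\|_{L^2}\le a$, so
$$\mathbb E[z_k^2\sin^2\psi_k]\ge\tfrac12(1-\sqrt3a)\ge\tfrac14.$$
Put $e_k=U_k^+-U_k$. Taylor's formula gives $e_k\ge aH_kz_k^2\sin^2\psi_k-\frac12a^2H_k^2|z_k|^3$. Therefore
$$\mathbb Ee_k\ge aH_k/8,\qquad|e_k|\le aH_kz_k^2. \tag{8}$$

By (5), (6) and (8), starting from $\mathbb EU_0=0$,
$$\mathbb EU_{k+1}\ge(1-H_k)\mathbb EU_k+aH_k/16.$$
So $\mathbb EU_k^+\ge0$ for all $k$, and $\mathbb EU_k^+\ge a/32$ once time $\kappa^{-2}$ has elapsed in the block. The steps with this property and $\tau_{k+1}\ge\frac1{16}$ have total duration at least $\frac1{32}$. By Cauchy–Schwarz, $\sum h_{k,j}^2\ge c/N'$ over these steps. With (6), this yields
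$$\Gamma\ge\frac{ca^2m^2}{\kappa N'}\ge\frac{c\,d^{3/2}}{N'L}. \tag{9}$$

### B.5 Tail Bounds and Conclusion

We claim that $\|\hat A\|_{\exp}$ and $\|\tilde A\|_{\exp}$ are at most $C(1+\Gamma)$.

Let $\mathbb E_k$ denote expectation given the past, and write
$$\xi_k=(z_{k+1}-\mathbb E_kz_{k+1})\cos\psi_{k+1}+(\mathbb E_kz_{k+1})(\cos\psi_{k+1}-\mathbb E_k\cos\psi_{k+1}).$$
Lemma E.3 and Gaussian concentration give $\mathbb E_ke^{\lambda\xi_k}\le e^{\lambda^2H_k(1+z_k^2)/2}$. For deterministic $|\gamma_k|\le1$, apply Cauchy–Schwarz to the associated exponential supermartingale, and then Jensen's inequality:
$$\mathbb E\exp\Big(\frac a\kappa\sum_k\gamma_k\xi_k\Big)\le\Big(\mathbb E\exp\Big(2a^2\sum_kh_k(1+z_k^2)\Big)\Big)^{1/2}\le C. \tag{10}$$
So the first two terms of (7) contribute $O(1)$ to $\|A\|_{\exp}$.

For the third term, set $\gamma_n=0$ and $\gamma_k=\beta_k+\lambda_k\gamma_{k+1}$. Since $0\le\beta_k\le1-\lambda_k$, we have $0\le\gamma_k\le1$. By (5),
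$$\sum_k\beta_kU_k^+=\gamma_0U_0+\sum_k\gamma_{k+1}\xi_k+\sum_k\gamma_ke_k.$$
Taking means shows that $\Gamma=\frac a\kappa\sum_k\gamma_k\mathbb Ee_k$. By (8), $\|e_k\|_{\exp}\le C\,\mathbb Ee_k$. The last sum therefore contributes $O(\Gamma)$, and the other two contribute $O(1)$ as before. This proves the claim.

Choose $\alpha$ by Lemma E.4 with $K=C(1+\Gamma)$. If $\Gamma\ge1$, the right side of (4) is at least $c$. Otherwise it is at least $c\Gamma/L$, because (9) gives $\log(2+K/\Gamma)\le CL$. Applying (9) once more completes the proof. ∎

## C Proof of Theorem 4.2

We first replace each sampler by a chain that shifts along a geodesic and then adds driftless noise. We then compare the two driftless noises through entropy. Densities are taken with respect to Riemannian volume, and $P_t$ is the heat semigroup.

### C.1 A Truncated Geodesic Kernel

Let $j(y,x)$ be the Jacobian determinant of $\exp_y$ at $\log_yx$, and let $\ell=\log j$. Choose a smooth nondecreasing $\chi$ that is $0$ on $[0,r/2]$ and $1$ near $r$. Put $\lambda(\rho)=\rho+\chi(\rho)/(r-\rho)$ for $\rho<r$.

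The vector $V_t=\lambda^{-1}(\sqrt t|w|)\,w/|w|$ has the smooth radial density
$$k_t(\rho)=\varphi_t(\lambda)\,\lambda'\,(\lambda/\rho)^{d-1},$$
supported in the ball of radius $r$. The point $\exp_yV_t$ has density $K_t(y,x)=k_t(\rho(y,x))/j(y,x)$, which is symmetric by Lemma E.1.

Let $e_t=(\log k_t)'+\lambda/(t\lambda')$. Both $e_t$ and $(\log(k_t/\varphi_t))'$ vanish for $\rho\le r/2$, and both are bounded by $C(d+1/t)(1+\lambda)^C$. For $t\le c/d$, Gaussian tails and the log-Sobolev inequality give
$$\mathbb E_{k_t}e_t^2+\mathbb E_{k_t}\big|(\log(k_t/\varphi_t))'\big|^2+\mathrm{KL}(k_t\|\varphi_t)\le Ce^{-c/t}. \tag{11}$$

As $t$ grows, $\exp_yV_t$ moves with velocity $\frac\lambda{2t\lambda'}\nabla\rho$. Its continuity equation can be written
$$\partial_tK_t=\tfrac12\Delta_xK_t+\tfrac12\mathrm{div}_x(K_t\Psi_t),\qquad\Psi_t=\nabla_x\ell-e_t\nabla_x\rho. \tag{12}$$
Finally, differentiate $\int K_t(y,x)\,\mathrm dy=1$ in $x$. The term from $k_t$ is odd in $\log_xy$ and integrates to zero. Hence
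$$\int\nabla_x\ell(y,x)\,K_t(y,x)\,\mathrm dy=0. \tag{13}$$

### C.2 Separating the Drift from the Noise

**Lemma C.1.** *Let $h\le c_0\omega^2/d$, $s\in T_y\mathcal M$, $|s|\le b$, $hb^2\le d$ and $y'=\exp_y(hs)$. Let $\tilde Q$ and $\hat Q$ be the laws of one step of the one-step and exact samplers from $y$ with score value $s$. Then*
$$\mathrm{Hel}^2\big(\tilde Q,K_h(y',\cdot)\big)+\mathrm{Hel}^2\big(\hat Q,P_h(y',\cdot)\big)\lesssim d^2h^3b^2+e^{-c\omega^2/h}.$$

*Proof.* Work in normal coordinates at $y$, and note that $|hs|^2\le hd$.

*The geodesic step.* Let $x\sim K_h(y',\cdot)$, and let $\mu$ be the density of $v=\log_yx$. Then
$$\log\frac{\mu(v)}{\varphi_h(v-hs)}=\log\frac{k_h}{\varphi_h}\big(\rho(y',x)\big)+\big[\ell(y,x)-\ell(y',x)\big]+\frac{|v-hs|^2-\rho(y',x)^2}{2h}.$$
The gradient of the first term is controlled by (11). That of the second is $O(dhb)$ by Lemma E.1.

For the third term, let $\varrho=|v|+|hs|$. Let $\gamma:[0,1]\to\mathbb R^d$ be the geodesic from $hs$ to $v$, and put $\zeta(\tau)=\gamma(\tau)-\tau v$. Both $\gamma$ and $\tau v$ solve the geodesic equation, so Lemma E.1 gives $|\zeta''|\le C\varrho^2(|\zeta|+|\zeta'|)$. Since $\zeta(0)=hs$ and $\zeta(1)=0$, it follows that $|\zeta'+hs|\le C\varrho^2hb$.

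Using $g(v)v=v$, the coordinate gradient of $\frac12\rho(y',\cdot)^2$ is
$$g(v)\gamma'(1)=v-hs+O(\varrho^2hb).$$
The third gradient is therefore $O(\varrho^2b)$. Since $\mathbb E\varrho^4\lesssim(hd)^2$, the log-Sobolev inequality gives $\mathrm{KL}(\mu\|\mathcal N(hs,hI))\lesssim d^2h^3b^2+e^{-c/h}$. Applying $\exp_y$ proves the first estimate.

*The exact step.* With $\beta,\sigma$ from Lemma E.2 and a single Brownian motion $W$, let
$$\begin{aligned}
\mathrm dX&=\beta(X)\,\mathrm dt+\sigma(X)\,\mathrm dW,&X_0&=hs,\\
\mathrm dY&=(\beta(Y)+s)\,\mathrm dt+\sigma(Y)\,\mathrm dW,&Y_0&=0,\\
\mathrm dZ&=(\beta(Z)+\xi_t)\,\mathrm dt+\sigma(Z)\,\mathrm dW,&Z_0&=0,
\end{aligned}$$
where $\xi_t=(X_t-Z_t)/(h-t)$. By Lemma E.2, the laws of $\exp_yX_h$ and $\exp_yY_h$ are within total variation $e^{-c\omega^2/h}$ of $P_h(y',\cdot)$ and $\hat Q$, respectively. Moreover, $\xi_0=s$ and
$$\mathrm d\xi=\frac{\beta(X)-\beta(Z)}{h-t}\,\mathrm dt+\frac{\sigma(X)-\sigma(Z)}{h-t}\,\mathrm dW.$$
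The drift is at most $Cd|\xi|$. The diffusion matrix has squared HS norm at most $Cd\min\{1,|X|^2+|Z|^2\}|\xi|^2$.

Since $hd\le1$, Itô's formula and Grönwall's inequality give $\mathbb E|\xi_t|^4\lesssim b^4$ and $\mathbb E|X_t|^4\lesssim(hd)^2$. As $Z=X-(h-t)\xi$, we also have $\mathbb E|Z_t|^4\lesssim(hd)^2$ and $Z_h=X_h$. Itô's isometry and Cauchy–Schwarz then give $\mathbb E|\xi_t-s|^2\lesssim(hd)^2b^2$. By Girsanov's theorem,
$$\mathrm{KL}\big(\mathrm{Law}(X_h)\,\|\,\mathrm{Law}(Y_h)\big)\le\frac12\mathbb E\int_0^h|\sigma(Z_t)^{-1}(\xi_t-s)|^2\,\mathrm dt\lesssim d^2h^3b^2.\qquad∎$$

### C.3 Controlling the Error by Entropy

Keep the conditions on $h$ and $b$. Let $Y\sim q$, and let $Y'$ be a Borel function of $Y$ with $\rho(Y,Y')\le hb$. Let $X_t\sim K_t(Y',\cdot)$ have density $\mu_t$. By (12),
$$\partial_t\mu_t=\tfrac12\Delta\mu_t+\tfrac12\mathrm{div}(\mu_t\bar\Psi_t),\qquad\bar\Psi_t(x)=\mathbb E[\Psi_t(Y',x)\mid X_t=x]. \tag{14}$$
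Define $\mathcal E=\int_0^h\mathbb E|\bar\Psi_t(X_t)|^2\,\mathrm dt$. The bound $|\nabla\ell|\le Cd\rho$ and (11) give
$$\mathcal E\lesssim d^3h^2+e^{-c/h}. \tag{15}$$
The next lemma replaces one factor of $d$ by the entropy removed in the step.

**Lemma C.2.** *If $\mathrm{Ent}(q)<\infty$, then*
$$\mathcal E\le C_1d^2h^2\big(\mathrm{Ent}(q)-\mathrm{Ent}(\mu_h)\big)+C_2\big(d^2h^3b^2+e^{-c/h}\big).$$

*Proof.* Let $G_t(y,x)=\varphi_t(\rho)1_{\{\rho\le2r\}}/j(y,x)$, a symmetric kernel of mass at most $1$. Let $\nu_x$ be the law of $Y$ given $X_t=x$, and set
$$I_t(x)=\int\log\frac{\nu_x(y)}{G_t(y,x)}\,\nu_x(\mathrm dy)\ge0.$$

*Step 1: the conditional drift is controlled by $I_t$.* Fix $a\in T_x\mathcal M$, and let $\pi$ be the projection onto the ball of radius $2r$. By Lemma E.1, the function $f(v)=\langle a,\nabla_x\ell(y,x)\rangle|_{y=\exp_x\pi v}$ is $Cd|a|$-Lipschitz. By (13), $\mathbb Ef(V_t)=0$. Since $V_t=\sqrt tw$ outside an event of probability $e^{-c/t}$, we get $|\mathbb Ef(\sqrt tw)|\le C|a|e^{-c/t}$.

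The variational inequality for relative entropy and Gaussian concentration give
$$\langle a,\mathbb E_{\nu_x}\nabla_x\ell\rangle\le I_t(x)+\log\mathbb Ee^{f(\sqrt tw)}\le I_t(x)+C|a|e^{-c/t}+Cd^2t|a|^2.$$
Optimize over $a$. Replacing $Y$ by $Y'$ changes $\nabla_x\ell$ by at most $Cdhb$. Together with (11), this yields
$$\mathbb E|\bar\Psi_t(X_t)|^2\lesssim d^2t\,\mathbb EI_t(X_t)+d^2h^2b^2+e^{-c/t}. \tag{16}$$

*Step 2: $I_t$ is controlled by entropy.* Put $F(y,x)=\rho(y,x)^2/(2t)+\ell(y,x)$. Bayes' formula gives
$$\mathbb EI_t(X_t)=\mathrm{Ent}(q)-\mathrm{Ent}(\mu_t)+\mathrm{KL}(k_t\|\varphi_t)+\mathbb E\big[F(Y,X_t)-F(Y',X_t)\big].$$
Expand the last term along the geodesic from $Y'$ to $Y$. Given $Y$, the linear term has mean zero, by (13), the symmetry of $\ell$, and $\mathbb EV_t=0$. The Hessian of $F$ is at most $C(1/t+d)\le C/t$. Hence
$$0\le\mathbb EI_t(X_t)\le\mathrm{Ent}(q)-\mathrm{Ent}(\mu_t)+Ch^2b^2/t+Ce^{-c/t}. \tag{17}$$

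*Step 3: passing from time $t$ to time $h$.* By (14),
$$\frac{\mathrm d}{\mathrm dt}\mathrm{Ent}(\mu_t)=-\frac12\int\frac{|\nabla\mu_t|^2}{\mu_t}-\frac12\int\langle\nabla\mu_t,\bar\Psi_t\rangle\le\frac18\mathbb E|\bar\Psi_t(X_t)|^2.$$
If $\mu_t$ has zeros, apply this calculation to $\mu_t+\varepsilon$, integrate in time, and let $\varepsilon\downarrow0$. In either case, $\mathrm{Ent}(\mu_t)\ge\mathrm{Ent}(\mu_h)-\mathcal E/8$.

Let $\mathcal D\ge0$ be the right side of (17) at $t=h$. Integrating (16) with (17) gives
$$\mathcal E\le Cd^2h^2(\mathcal D+\mathcal E/8)+Cd^2h^3b^2+Ce^{-c/h}.$$
Since $dh\le c_0$ and $\mathcal E$ is finite by (15), we can absorb the term in $\mathcal E$ on the right. This proves the lemma. ∎

### C.4 Combining the Results

Consider two chains started from $q_0$. In step $k$, both move from $y$ to $y'=\exp_y(h_k\hat s_k(y))$. One then applies $K_{h_k}$, and the other applies $P_{h_k}$. By Lemma C.1 and the Hellinger bounds, it suffices to compare the outputs of these two chains.

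Let $q_k$ be the laws of the first chain, $\mathcal E_k$ the quantity $\mathcal E$ for step $k$, and $\mathcal E_{\rm tot}=\sum_k\mathcal E_k$. The steps are nonincreasing and entropy is nonnegative, so summation by parts gives
$$\sum_kh_k^2\big(\mathrm{Ent}(q_k)-\mathrm{Ent}(q_{k+1})\big)\le h_0^2\,\mathrm{Ent}(q_0).$$
Alternatively, use (15) for the first step and sum from $k=1$. We have $\sup K_{h_0}\le(C/h_0)^d$, and volume comparison gives $\mathrm{vol}(\mathcal M)\le C^d$. Thus $\mathrm{Ent}(q_1)\le Cd\log(1/h_0)$. By Lemma C.2, $\mathcal E_{\rm tot}$ is bounded by the right side of the theorem.

It remains to bound total variation by $\mathcal E_{\rm tot}$. Fix a Borel set. Let $f_k(y)$ be the probability that the second chain, started from $y$ at step $k$, ends in that set. During step $k$, put $\phi_t=P_{h_k-t}f_{k+1}\in[0,1]$. By (14),
$$\frac{\mathrm d}{\mathrm dt}\int\phi_t\mu_t=-\frac12\int\langle\nabla\phi_t,\bar\Psi_t\rangle\mu_t,$$
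$$\frac{\mathrm d}{\mathrm dt}\int\phi_t^2\mu_t=\int\big(|\nabla\phi_t|^2-\phi_t\langle\nabla\phi_t,\bar\Psi_t\rangle\big)\mu_t\ge\frac12\int\big(|\nabla\phi_t|^2-|\bar\Psi_t|^2\big)\mu_t.$$
For $p=1,2$, the integral $\int\phi_t^p\mu_t$ tends to $\int f_k^p\,\mathrm dq_k$ as $t\downarrow0$, because $f_k(y)=\phi_0(y')$. It tends to $\int f_{k+1}^p\,\mathrm dq_{k+1}$ as $t\uparrow h_k$. Both relations therefore telescope.

The second gives $\sum_k\iint|\nabla\phi_t|^2\mu_t\le2+\mathcal E_{\rm tot}$. By Cauchy–Schwarz in the first, the two chains give the set probabilities that differ by at most $\frac12\sqrt{\mathcal E_{\rm tot}(2+\mathcal E_{\rm tot})}$. The difference is also at most $1$, so its square is at most $\mathcal E_{\rm tot}$. ∎

### C.5 Proof of Corollary 4.3

Take $b_k$ from Assumption 3.2. Admissibility gives $h\le c_0/d$, so $h_kb_k^2\le Ch(\delta^{-1}+d)\le d$. Also,
$$\sum_kh_k^3b_k^2\lesssim h^2\sum_kh_k\big(1+d(T-t_k)\big)\lesssim h^2dT^2.$$
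Since $\omega^2d\gtrsim1$ and $h_k/\omega^2\le1/d$, we have $e^{-c\omega^2/h_k}\lesssim(h_k/\omega^2)^6\lesssim h_k^3$. These terms sum to $O(h^2T^3)=O(h^2d^3T^2)$. Theorem 4.2 now gives part 1.

For the upper bound in part 2, take $h=c\min\{\omega^2/d,\epsilon/d^{3/2}\}$. The schedule then has $O(h^{-1}\log(T/\delta))$ steps. For the lower bound, admissibility forces $N'\gtrsim d/\omega^2$. Either $N'>e^d\ge d^{3/2}/\epsilon$, or Theorem 4.1 gives $N'\log^2N'\gtrsim d^{3/2}/\epsilon$.

For part 3, a schedule that is not admissible has $h^2d^4T^2\gtrsim1$, and the claim is trivial. Otherwise, the squared error in part 1 is absorbed by that term of (2). ∎

## D Proofs for Section 5

In both examples, the Laplacian acts on functions of $\theta$ as $\partial_\theta^2$. Hence $p_t\propto1+\frac12e^{-t/2}\cos\theta$. The score is a multiple of $\partial_\theta$ with norm at most $e^{-t/2}$, and $\mathbb E_{p_\delta}\cos\theta=e^{-\delta/2}/4>\frac17$. For every law $q$,
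$$\mathrm{TV}(p_\delta,q)\ge\tfrac1{14}-\tfrac12|\mathbb E_q\cos\theta|. \tag{18}$$

On the circle itself, this score is bounded and Lipschitz in space and time. By Girsanov's theorem, the Euler scheme with step $h$ and uniform initialization has total variation error $O(e^{-T/2}+\sqrt{hT})$. It therefore reaches accuracy $\epsilon$ in $O_\epsilon(1)$ steps.

### D.1 Proof of Theorem 5.1

Let $m=d-2$. Let $\zeta_t$ be the cosine of the displacement on the sphere at time $t$ after a score evaluation. It solves $\mathrm d\zeta=-\frac m2\zeta\,\mathrm dt+\sqrt{1-\zeta^2}\,\mathrm dW$ with $\zeta_0=1$. With $\alpha=1-e^{-mt/2}$,
$$\mathbb E\zeta_t=1-\alpha,\qquad\mathrm{Var}\,\zeta_t=\int_0^te^{-m(t-s)}\,\mathbb E(1-\zeta_s^2)\,\mathrm ds\le\frac{4\alpha^2}m.$$
The drift vanishes unless $1-\zeta_t\le\omega^2/2$. For $t\ge4\omega^2/m$ we have $\alpha\ge\omega^2$, so Chebyshev's inequality bounds the probability of this event by $16/m$.

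The drift has norm at most $1$, and $\mathbb E\cos\theta$ starts at zero. Itô's formula therefore gives
$$|\mathbb E_{\hat q}\cos\theta|\le\int_0^{t_N}e^{-(t_N-t)/2}\,\mathbb P(\text{the drift is nonzero at time }t)\,\mathrm dt\le\frac{4N\omega^2+32}m.$$
Now apply (18).

In the one-step sampler, $\theta$ follows the Euler scheme on the circle. The other coordinates stay uniform and independent of it, which proves the second claim. ∎

### D.2 Proof of Theorem 5.2

**The manifold.** Let $d=2m+1$. Following the greedy argument of Rogers (1950), take a lattice $\Lambda\supset\mathbb Z^m$ that is maximal among those with minimum distance at least $1$. Its covering radius $\varrho$ is at most $2$. Indeed, a point at distance $\varrho$ from $\Lambda$ is within $\varrho/2$ of some $v\in\frac12\Lambda$. If $\varrho>2$, the lattice $\Lambda\cup(v+\Lambda)$ would contradict maximality.

Give $\mathbb R\times\mathbb R^m\times\mathbb R^m$ the product and left-invariant metric
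$$(\theta,y,z)(\theta',y',z')=(\theta+\theta',y+y',z+z'+\theta y'),\qquad\mathrm d\theta^2+|\mathrm dy|^2+|\mathrm dz-\theta\,\mathrm dy|^2.$$
Let $\mathcal M$ be the left quotient by $2\pi\mathbb Z\times\Lambda\times2\pi\Lambda$.

Every point has a representative with $|\theta|\le\pi$, $|y|\le2$ and $|z|\le4\pi$, so the diameter is bounded. The Lie bracket has bounded operator norm. By Koszul's formula, so does each $\nabla^jR$.

In the left-invariant orthonormal frame, the velocity $(v_0,v_1,v_2)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$ of a geodesic solves
$$v_0'=-\langle v_1,v_2\rangle,\qquad v_1'=v_0v_2,\qquad v_2'=0. \tag{19}$$
A closed geodesic of length $l<1$ corresponds to a lattice element with $\theta=0$ and $y=0$, which is central. After a left translation, its lift joins the identity to this element. By (19), the endpoint has Euclidean norm $l+O(l^2)$, which is impossible for small $l>0$. Klingenberg's lemma now bounds the injectivity radius from below.

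**The lower bound.** Solving (19), a geodesic step with initial velocity $(v_0,v_1,v_2)$ changes $\theta$ by
$$v_0\frac{\sin|v_2|}{|v_2|}-\langle v_1,v_2\rangle\frac{1-\cos|v_2|}{|v_2|^2}. \tag{20}$$
For a driftless step of any duration $t$, this is centered and has variance at most $\mathbb E[4t/|v_2|^2]=4/(m-2)$. The total angular displacement $\Theta$ of the driftless walk therefore has second moment at most $4N'/(m-2)$.

The drift satisfies $\sum_kh_k\|\tilde s_k\|_\infty^2\le4\int_0^\infty e^{-t}\,\mathrm dt=4$. So the likelihood ratio of the tangent increments, relative to the driftless walk, has second moment at most $e^4$. The initial angle is uniform, and Cauchy–Schwarz gives
$$|\mathbb E_{\tilde q}\cos\theta|\le\mathbb E|\Theta|\le2e^2\sqrt{N'/(m-2)}.$$
With (18), this proves part 2.

**The upper bound.** Extend $s_k$ as a constant multiple of $\partial_\theta$. The increments do not depend on the initial value of $(y,z)$. The law therefore stays uniform on each fiber of $\theta$, and it suffices to study the angle.

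Use the grid of the Euler scheme on the circle, and split each step into $n$ equal pieces. Condition on the vectors $v_2$ in step $k$. By (20), the angular increment is Gaussian with mean $s_kS_1$ and variance $S_2$, where $\mathbb E|S_i-h_k|\le Cdh_k^2/n$ for $i=1,2$. Its law is within total variation $Cdh_k/n$ of the Euler increment. Summing over $k$ and taking $n=\lceil CdT/\epsilon\rceil$ proves part 1. ∎

## E Useful Lemmas

Part 3 of the first lemma is Lemma 5 of Xu et al. (2026), with the dimension-free constants noted by Liu and Huang (2026). We prove it together with the two-point estimates that we need.

**Lemma E.1.** *Under Assumption 3.1, there is $r\in(0,\frac12]$, independent of $d$, such that the following hold at distances at most $3r$.*

1. *The function $\ell=\log j$ is symmetric. On $\mathcal M\times\mathcal M$, it satisfies $|\ell|\le Cd$, $|\nabla\ell|\le Cd\rho$ and $\|\nabla^2\ell\|\le Cd$.*
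2. *$\|\nabla^2\rho^2\|\le C$.*
3. *In normal coordinates $v$, $\|g-I\|\le C|v|^2$, $\|\partial g\|\le C|v|$ and $\|\partial^2g\|\le C$.*

*Proof.* Let $\gamma_a(\tau)$, $\tau\in[0,1]$, be a family of short geodesics such that $a\mapsto\gamma_a(0)$ is a geodesic of speed at most $1$. Parallel transport an orthonormal frame along this curve and then along each $\gamma_a$. In this frame, let $v$, $Z$, $\mathsf R$ and $\Omega$ represent $\partial_\tau\gamma$, $\partial_a\gamma$, the curvature, and the covariant $a$-derivative of the frame. With primes for $\partial_\tau$ and dots for $\partial_a$,
$$Z'=\dot v+\Omega v,\qquad\Omega'=\mathsf R(v,Z),\qquad\Omega(0)=0,\qquad Z''=\mathsf R(v,Z)v.$$
Also, $\dot{\mathsf R}$ is the sum of $\nabla_ZR$ and four terms in which $\Omega$ acts on one slot of $\mathsf R$.

First suppose that $a\mapsto\gamma_a(1)$ is also a geodesic of speed at most $1$. Then $|Z(0)|,|Z(1)|\le1$, $\dot Z(0)=0$ and $\dot Z(1)=-\Omega(1)Z(1)$. For small $|v|$, every solution of $f''=\mathsf R(v,f)v+F$ satisfies
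$$\|f\|_{C^1}\le C\big(|f(0)|+|f(1)|+\|F\|_\infty\big).$$
Applying this to $Z$ bounds $Z$, $\dot v=Z'(0)$, $\Omega$ and $\dot{\mathsf R}$. Applying it to $\dot Z$ then bounds $\dot Z$, $\ddot v$, $\dot\Omega$ and $\ddot{\mathsf R}$. No trace is taken, so the bounds do not depend on $d$.

If instead $\gamma_a(0)$ is fixed and $v$ is affine in $a$ with $|\dot v|\le1$, the same bounds follow from the initial value problem.

The differential of the exponential map is $S=S(1)$, where $S''=\mathsf R(v,S\,\cdot)v$, $S(0)=0$ and $S'(0)=I$. For both families, Grönwall's inequality gives $\|S-I\|\le C|v|^2$ and $\|\dot S\|,\|\ddot S\|\le C$.

For the first family, $\ddot\ell=\mathrm{tr}\big(S^{-1}\ddot S-(S^{-1}\dot S)^2\big)=O(d)$. Since $\ell=O(d\rho^2)$, its gradient vanishes on the diagonal. This gives the bounds in part 1. The symmetry of $j$ is the classical consequence of the constancy of the Wronskian of Jacobi fields. Part 2 follows from $\rho^2=|v|^2$. Part 3 follows from the second family and $g=S^\top S$. ∎

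**Lemma E.2.** *In normal coordinates, Brownian motion has Itô coefficients $\sigma=g^{-1/2}$ and $\beta^k=-\frac12g^{ij}\Gamma^k_{ij}$. Extend them to $\mathbb R^d$ by projecting onto the ball of radius $r$. Then $\beta(0)=0$, $\beta$ is $Cd$-Lipschitz, and*
$$\|\sigma(x)-\sigma(z)\|_{\rm HS}^2\le Cd\min\{1,|x|^2+|z|^2\}\,|x-z|^2.$$
*Suppose $h\le c_0\omega^2/d$, $h|s|^2\le d$ and $|X_0|^2\le hd$. Then the solution of $\mathrm dX=(\beta+s)\,\mathrm dt+\sigma\,\mathrm dW$ leaves the ball of radius $\omega/2$ before time $h$ with probability at most $e^{-c\omega^2/h}$.*

*Proof.* For an orthonormal basis $(e_i)$, we have $\beta=-\frac12\sum_{i=1}^d\Gamma(\sigma e_i,\sigma e_i)$. The coefficient bounds follow from Lemma E.1 and the power series of $g^{-1/2}$.

Apply Itô's formula to $\sqrt{|X|^2+hd}$ until the exit time. Its initial value plus its accumulated drift is at most $C\sqrt{hd}+Chd\omega\le\omega/4$. Its martingale part has quadratic variation at most $Ch$, and must reach $\omega/4$ for an exit to occur. The exponential martingale inequality gives the claim. ∎

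**Lemma E.3.** *Let $X$ be the endpoint of Brownian motion or of a driftless GRW on $\mathbb S^m$, with a fixed starting point and total duration $t$. For every $1$-Lipschitz $f$, $\mathbb Ee^{\lambda(f(X)-\mathbb Ef(X))}\le e^{\lambda^2t/2}$.*

*Proof.* The Brownian case is stated in the Notations. On the sphere, $\exp_x$ is $1$-Lipschitz, so the bound for one geodesic step is Gaussian concentration.

The plane rotation taking $x$ to $x'$ moves every point by at most $\rho(x,x')$ and commutes with the transition kernel. The kernel therefore maps $1$-Lipschitz functions to $1$-Lipschitz functions. Conditioning on one step at a time, starting from the last, proves the claim. ∎

**Lemma E.4.** *Suppose $\|A\|_{\exp},\|A'\|_{\exp}\le K$ and $|\mathbb EA-\mathbb EA'|=\Gamma>0$. Then some $\alpha$ with $|\alpha|\le1/(2K)$ satisfies*
$$\big|\mathbb Ee^{i\alpha A}-\mathbb Ee^{i\alpha A'}\big|\ge\frac{c\,\Gamma/K}{\log(2+K/\Gamma)}.$$

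*Proof.* Let $f(x)=\mathbb Ee^{ixA/(2K)}-\mathbb Ee^{ixA'/(2K)}$, and let $p$ be its Taylor polynomial of degree $n$ at zero. The $j$-th absolute moments of $A$ and $A'$ are at most $2\,j!\,K^j$, so $|f-p|\le2^{1-n}$ on $[-1,1]$.

Bernstein's inequality for polynomials gives $\Gamma/(2K)=|p'(0)|\le n\max_{[-1,1]}|p|$. Hence $\max_{[-1,1]}|f|\ge\Gamma/(2Kn)-2^{1-n}$. Take $n=\lceil C\log(2+K/\Gamma)\rceil$. ∎
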